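# The number of sweeps that sequential convexification needs to detect infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owen and Mehrotra showed that convexifying the integer variables of a bounded mixed-integer linear program one at a time, in repeated sweeps, gives the mixed-integer hull in the limit. We ask how many sweeps are needed when this hull is empty. Suppose that there are $p\ge2$ integer variables with values in $\{0,\dots,M\}$, where $M\ge 2$, and let $m=\lfloor M/2\rfloor$. We show that the worst case over all coefficients is $\binom{p-1+m}{m}$ sweeps, up to a factor $2^{O(\min\{p,m\})}$. If $M$ is even and the variable convexified last may have any range, the worst case is exactly this binomial coefficient. The lower bounds come from a single equation with a very long coefficient. In contrast, for rational data the number of sweeps is polynomial in $M$ and the encoding length.

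**Key words.** mixed integer programming – sequential convexification – variable disjunctions – rank

## 1. Introduction

Balas, Ceria and Cornuéjols [2] proved that a mixed 0-1 program can be convexified one variable at a time, so that a single sweep over the binary variables produces the hull. Owen and Mehrotra [14] extended the procedure to bounded general-integer variables, where repeated sweeps produce the hull in the limit. Limit theorems for other disjunctions appear in [1,12], and Chen, Küçükyavuz and Sen [7] obtain finite convergence from disjunctions with many terms. With variable disjunctions alone, convergence can be very slow. Basu, Conforti, Di Summa and Jiang [3, Theorems 2.4 and 2.9] give a planar example in which a valid inequality has no finite derivation, and three-dimensional examples in which every derivation is exponentially long in the encoding length.

There is one case in which the procedure must stop. If the program is infeasible, the sweeps produce nested compact sets with empty intersection, so one of these sets is empty. This case includes the proof of any bound on the objective, once a cutoff constraint has been added. Compactness, however, gives no estimate of the number of sweeps. It does not even show that this number stays bounded as the polytope moves toward an integer point.

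The corresponding question has been studied for cuts in arbitrary integer directions. The Chvátal rank of a polytope without integer points is bounded by a function of the dimension [9], and by the dimension itself in the 0-1 cube [6]. Bhardwaj and Narayanan recently gave a mixed-integer counterpart for split cuts [4, Proposition 1.8], as well as polynomial bounds on split rank [4,5]. We know of no earlier answer for variable disjunctions on general-integer variables.

In this paper we give one. Section 2 fixes the notation. In Sect. 3 we prove two upper bounds for infeasible programs with $p$ integer variables, all but the last convexified of which lie in $[0,M]$. The first is $\binom{p-1+m}{m}$, where $m=\lfloor M/2\rfloor$, with an extra factor 2 when $M$ is odd. The second is $O(pM^3\log(2/\delta))$, where $\delta\le1$ is a lower bound on the distance from the relaxation to integrality. In Sect. 4 we show that the first bound is attained for even $M$. We also show that it remains tight up to a factor $2^{O(\min\{p,m\})}$ when all $p$ variables lie in $[0,M]$. The worst case is then $\Theta(M^{p-1})$ for fixed $p$, $\Theta(p^{\lfloor M/2\rfloor})$ for fixed $M$, and exponential for $M=p$. Thus the number of sweeps is polynomial in $p$, $M$ and the length of the coefficients, but not in $p$ and $M$ alone. All bounds count sweeps, not the work within a sweep.

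## 2. Sweeps of variable disjunctions

Let $K\subseteq\mathbb R^n$ be a convex set, usually the feasible region of an LP-relaxation. Let $2\le p\le n$ and
$$F=\{x\in K\mid x_1,\dots,x_p\in\mathbb Z\}.$$
For a convex set $P$ and $j\le p$, put
$$\mathcal C_j(P)=\operatorname{conv}\{x\in P\mid x_j\in\mathbb Z\}.$$
For a polytope $P$, this is the intersection of the hulls obtained from the disjunctions "$x_j\le\beta$ or $x_j\ge\beta+1$", $\beta\in\mathbb Z$ [14, Theorem 2]. The operator $\mathcal C_j$ is monotone, maps $P$ to a subset of $P$, preserves compactness, and commutes with integer translations.

The procedure of [14] is
$$P^0=K,\qquad P^i=\mathcal C_1(\mathcal C_2(\cdots\mathcal C_p(P^{i-1})\cdots)).$$
We call one application of some $\mathcal C_j$ a *step*, and the passage from $P^{i-1}$ to $P^i$ a *sweep*. Note that $x_1$ is convexified last. We write $K_s$ for the set obtained after $s$ steps, so that $K_{pi}=P^i$. When $F=\emptyset$, define
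$$\sigma(K)=\min\{i\mid P^i=\emptyset\}.$$

This number also governs related procedures. Let $\mathcal L(P)=\bigcap_j\mathcal C_j(P)$ be the elementary closure. By monotonicity, the result of one sweep on $P$ is contained in $\mathcal L(P)$ and contains $\mathcal L^p(P)$. Hence the number of rounds of $\mathcal L$ needed to empty $K$ lies between $\sigma(K)$ and $p\,\sigma(K)$.

Similarly, consider an algorithm that in each iteration adds only cuts from variable disjunctions of its current relaxation. Its $i$-th relaxation contains $P^i$. In particular, the cutting plane algorithm of [14] needs at least $\sigma(K)-1$ iterations to detect infeasibility, whatever its parameter $\gamma$.

We use the following standard property of faces (see [2]).

**Lemma 1.** *Let $P$ be convex and let $H=\{x\mid x_l=\beta\}$. If $P$ lies on one side of $H$, then $\mathcal C_j(P)\cap H=\mathcal C_j(P\cap H)$ for every $j$.*

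*Proof.* A convex combination of points of $P$ lies in $H$ if and only if all points with positive weight do. □

## 3. Upper bounds

In this section we assume that $F=\emptyset$ and that, for some integer $M\ge1$,
$$0\le x_j\le M\quad\text{on }K,\qquad j=2,\dots,p. \tag{1}$$
Neither bound depends on the range of $x_1$ or on the number of continuous variables. We write $X=\mathcal C_2\circ\cdots\circ\mathcal C_p$ and $W=\mathcal C_1$, so that a sweep is $WX$.

### 3.1. A bound that does not depend on the coefficients

The proof empties a face and then moves its hyperplane inward, a device familiar from Chvátal rank [6,9]. The binomial coefficient appears because all facets of the bounding box are emptied simultaneously.

**Theorem 1.** *Let $K$ be a convex set, not necessarily closed, that satisfies (1) and has $F=\emptyset$. Let $m=\lfloor M/2\rfloor$. Then*
$$\sigma(K)\le\binom{p-1+m}{m}\ \text{ if $M$ is even},\qquad \sigma(K)\le2\binom{p-1+m}{m}\ \text{ if $M$ is odd}.$$

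*Proof.* Consider convex sets $P$ containing no point with $x_1,\dots,x_p$ all integer. Say that $P$ has *type* $(k,w)$ if $k$ of the variables $x_2,\dots,x_p$, called free, are confined to intervals of length $w$ with integer endpoints, and each of the others is an integer constant on $P$. Put $V_a=W(XW)^{a-1}$ for $a\ge1$, so that $V_{a+b}=V_bXV_a$. Define
$$\nu(0,w)=\nu(k,0)=1,\qquad \nu(k,1)=2\quad(k\ge1),$$
$$\nu(k,w)=\nu(k-1,w)+\nu(k,w-2)\quad(k\ge1,\ w\ge2).$$
We show by induction that $V_{\nu(k,w)}(P)=\emptyset$ for every $P$ of type $(k,w)$.

If $k=0$ or $w=0$, then $x_2,\dots,x_p$ are integer on $P$. No point of $P$ has $x_1\in\mathbb Z$, so $W(P)=\emptyset$.

Let $k\ge1$ and $w=1$. Fixing each free variable at an endpoint gives a set of type $(0,1)$. By repeated use of Lemma 1, $W(P)$ therefore contains no point with $x_2,\dots,x_p$ all integer. But $XW(P)$ is the convex hull of such points of $W(P)$. This is the sequential convexification theorem of [2], which follows from Lemma 1 by induction on the variables. Hence $V_2(P)=\emptyset$.

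Now let $k\ge1$ and $w\ge2$, and put $Q=V_{\nu(k-1,w)}(P)$. Fixing one free variable at an endpoint of its interval gives a subset of $P$ of type $(k-1,w)$. By Lemma 1 and induction, no free variable attains an endpoint of its interval on $Q$. Applying $\mathcal C_j$ for a free variable $x_j$ then shortens its interval by one at each end. Thus $X(Q)$ has type $(k,w-2)$, and $V_{\nu(k,w-2)}X(Q)=\emptyset$. This completes the induction.

The set $X(K)$ has type $(p-1,M)$, and $P^i=V_i(X(K))$. So $\sigma(K)\le\nu(p-1,M)$. Pascal's rule gives $\nu(k,2m)=\binom{k+m}{m}$ and $\nu(k,2m+1)\le2\binom{k+m}{m}$. □

### 3.2. A bound that is polynomial in the range and the encoding length

Now let $K$ be compact. Choose $\delta\in(0,1]$ such that
$$\sum_{j=1}^p\operatorname{dist}(x_j,\mathbb Z)\ge\delta\qquad\text{for all }x\in K. \tag{2}$$
We measure progress by the concave function
$$\phi(x)=\sum_{j=2}^p x_j(M-x_j),$$
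and put $\Phi_i=\min\{\phi(x)\mid x\in P^i\}$ whenever $P^i\ne\emptyset$. A sweep increases this minimum by little only if the minimizer is almost integral. Since $\phi$ is integer at integer points, this can happen only when $\Phi_i$ is itself close to an integer.

**Lemma 2.** *If $i\ge1$ and $P^i\neq\emptyset$, then*
$$\Phi_i-\Phi_{i-1}\ge\max\left\{\frac\delta2,\ \frac{\operatorname{dist}(\Phi_i,\mathbb Z)}{2M}\right\}.$$

*Proof.* Let $f(t)=t(M-t)$, and let $\bar f$ be its piecewise linear interpolant at the integers. Then $\bar f$ is concave. Writing $\{t\}$ for the fractional part of $t$, we have
$$f(t)-\bar f(t)=\{t\}(1-\{t\})\ge\tfrac12\operatorname{dist}(t,\mathbb Z). \tag{3}$$
For $l=2,\dots,p+1$, define the concave function
$$\phi_l(x)=\sum_{2\le j<l}f(x_j)+\sum_{l\le j\le p}\bar f(x_j).$$
Then $\phi_{p+1}=\phi$, and $\phi_l(x)=\phi_{l+1}(x)$ whenever $x_l\in\mathbb Z$. By concavity, any lower bound for $\phi_{l+1}$ on a convex set $P$ is a lower bound for $\phi_l$ on $\mathcal C_l(P)$. Applying this for $l=p,\dots,2$ shows that $\phi_2\ge\Phi_{i-1}$ on $X(P^{i-1})$, and hence on $P^i$.

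Since $P^i$ is produced by $\mathcal C_1$ and $\phi$ is concave, $\Phi_i$ is attained at a point $x$ with $x_1\in\mathbb Z$. Let $d=\sum_{j=2}^p\operatorname{dist}(x_j,\mathbb Z)$. By (3),
$$\Phi_i=\phi(x)\ge\phi_2(x)+d/2\ge\Phi_{i-1}+d/2.$$
By (2), $d\ge\delta$. Moreover, $|f'|\le M$ on $[0,M]$, so rounding $x_2,\dots,x_p$ to nearest integers changes $\phi$ by at most $Md$. The rounded value is an integer. Hence $d\ge\operatorname{dist}(\Phi_i,\mathbb Z)/M$. □

**Theorem 2.** *Let $K$ be a compact convex set satisfying (1) and (2), and let $\lambda=\lceil\log_2(1/\delta)\rceil$. Then*
$$\sigma(K)\le1+\Big(\frac{(p-1)M^2}{4}+2\Big)(4M\lambda+3)=O\big(pM^3\log(2/\delta)\big).$$
*In particular, if $K$ is a rational polytope satisfying (1) with $F=\emptyset$, then $\sigma(K)$ is bounded by a polynomial in $M$ and the encoding length of $K$.*

*Proof.* The numbers $\Phi_i$ increase and lie in $[0,(p-1)M^2/4]$. Fix an integer $z$. We count the indices $i\ge1$ with $|\Phi_i-z|\le1/2$.

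Let $a\in\{2^{-2},\dots,2^{-\lambda-1}\}$. By Lemma 2, consecutive values in the interval $(z+a,z+2a]$ differ by more than $a/(2M)$. This interval therefore contains at most $2M$ values, and the same holds for $[z-2a,z-a)$. The remaining values satisfy $|\Phi_i-z|\le2^{-\lambda-1}\le\delta/2$. They are at least $\delta/2$ apart, so there are at most three of them.

Each $z$ thus accounts for at most $4M\lambda+3$ indices, and at most $(p-1)M^2/4+2$ integers $z$ are relevant. This proves the bound.

Now let $K$ be a nonempty rational polytope. An integer vector nearest to the projection of $K$ on its first $p$ coordinates has polynomial size. Its $\ell_1$-distance from this projection is the positive optimal value of a linear program of polynomial size. So $\delta$ can be chosen with $\lambda$ polynomially bounded [15, Chap. 10]. □

Both theorems apply to feasible programs after an objective cutoff is added.

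**Corollary 1.** *Let $K$ be a polytope satisfying (1), now with $F\ne\emptyset$, and let $z^*=\min\{c^Tx\mid x\in F\}$. The procedure empties $\{x\in K\mid c^Tx<z^*\}$ within $2\binom{p-1+m}{m}$ sweeps, where $m=\lfloor M/2\rfloor$. If $K$, $c$ and $\varepsilon>0$ are rational, it empties $\{x\in K\mid c^Tx\le z^*-\varepsilon\}$ within a number of sweeps polynomial in $M$ and the encoding length of $(K,c,\varepsilon)$.* □

For instance, the examples of [3, Theorem 2.9] have two variables in $[0,2]$ and a third of large range. Deriving their optimal value takes exponentially many cuts. With the cutoff added and the third variable convexified last, Theorem 1 shows that three sweeps suffice.

## 4. Lower bounds

In this section we show that a single equation can force essentially the number of sweeps allowed by Theorem 1. As in the rank lower bounds of [8,10], we exhibit points that survive each round. Here the surviving objects are small neighborhoods of integer points. We first describe the mechanism on an example. We then treat the case in which $x_1$ has a large range, and finally the case in which all ranges are equal.

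Throughout, $m\ge1$, and we translate the interval $[0,2m]$ to $[-m,m]$. We put
$$\kappa=4m+2,\qquad \eta_s=\tfrac12\kappa^{-s}\quad(s\ge0).$$

### 4.1. An example with three variables

Let $y\in[-3,3]^2$ and $x_1=N(y_1+y_2)+\frac12$, where $N$ is a large integer and all three variables are required to be integer. Identify $K$ with the square. Convexifying $y_1$ or $y_2$ never removes an integer point $y$. Convexifying $x_1$ removes such a point if it is a vertex, but otherwise changes very little, because the lines on which $x_1$ is integer are very close together.

Group the integer points by their sorted absolute values, in the order
$$(3,3),\ (3,2),\ (3,1),\ (3,0),\ (2,2),\ (2,1),\ (2,0),\ (1,1),\ (1,0),\ (0,0).$$
Each class protects the next one for a further sweep, so ten sweeps are needed.

The step from $(3,0)$ to $(2,2)$ shows the essential point. The point $(2,2)$ lies outside the convex hull of $(\pm3,0)$ and $(0,\pm3)$. Suppose nevertheless that the current set contains these four points and a small square around $(2,2)$. A point very close to $(2,2)$ with $y_1>2$ lies on a segment from $(3,0)$ to a point of the small square with $y_1=2$. It therefore survives the convexification of $y_1$. The other cases are similar, so a smaller square survives. Thus protection requires only a point on each side of each coordinate hyperplane, and not containment in a convex hull.

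### 4.2. One variable of large range

For $u\in\mathbb Z^d$ and an affine subspace $A\subseteq\mathbb R^d$, which need not contain $u$, let
$$U(u,A,\eta)=\{x\in A\mid\|x-u\|_\infty\le\eta\}.$$

**Lemma 3.** *Let $P\subseteq[-m,m]^d$ be convex, let $u\in\{-m,\dots,m\}^d$, and let $U(u,A,\eta_s)\subseteq P$. Suppose that either*

1. *$x_j=u_j$ for all $x\in A$, or*
2. *$P\cap A$ contains points $z^+,z^-$ whose $j$-th coordinates are integers with $z_j^-<u_j<z_j^+$.*

*Then $U(u,A,\eta_{s+1})\subseteq\mathcal C_j(P)$.*

*Proof.* Let $x\in U(u,A,\eta_{s+1})$. If $x_j=u_j$, then $x\in\mathcal C_j(P)$. Otherwise condition 2 holds. Let $z=z^+$ if $x_j>u_j$, and $z=z^-$ if $x_j<u_j$. Put
$$\theta=\frac{x_j-u_j}{z_j-u_j}\in(0,\eta_{s+1}],\qquad x'=\frac{x-\theta z}{1-\theta}.$$
Then $x'\in A$, $x'_j=u_j$, and
$$\|x'-u\|_\infty=\frac{\|(x-u)-\theta(z-u)\|_\infty}{1-\theta}\le2(1+2m)\eta_{s+1}=\eta_s.$$
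So $x'\in P$, and $x=(1-\theta)x'+\theta z\in\mathcal C_j(P)$. □

We next order the integer points as in the example. Let $k\ge1$ and $u\in\{-m,\dots,m\}^k$. The *profile* of $u$ is the sequence $|u_1|,\dots,|u_k|$ sorted in nonincreasing order. There are $\binom{k+m}{m}$ profiles. Let $\tau(u)$ be the number of profiles that are lexicographically larger than that of $u$. In particular,
$$\tau(0)=\binom{k+m}{m}-1.$$
Put $t(u)=\min_j|u_j|$ and $J(u)=\{j\mid|u_j|=t(u)\}$. For $j\in J(u)$, define $u^{j,+}$ and $u^{j,-}$ by
$$u^{j,\pm}_j=\pm(t(u)+1),\qquad u^{j,\pm}_l=0\ \ (l\in J(u)\setminus\{j\}),\qquad u^{j,\pm}_l=u_l\ \ (l\notin J(u)).$$
Note that $u^{j,-}_j<u_j<u^{j,+}_j$.

**Lemma 4.** *Let $\tau(u)\ge1$. Then $t(u)<m$. Moreover, for every $j\in J(u)$,*
$$\tau(u^{j,\pm})=\tau(u)-1\qquad\text{and}\qquad J(u)\cap J(u^{j,\pm})\ne\emptyset.$$

*Proof.* If $t(u)=m$, then $u$ has the largest profile. So $t=t(u)<m$. The profile of $u$ ends in a block of $|J(u)|$ entries equal to $t$, and all earlier entries are at least $t+1$. Since profiles are nonincreasing, a larger profile must first differ from this one at or before the first position of the block. The smallest larger profile is therefore obtained by replacing the block with $(t+1,0,\dots,0)$. This is the profile of $u^{j,\pm}$.

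If $J(u)\neq\{j\}$, then $u^{j,\pm}$ vanishes on $J(u)\setminus\{j\}$, so these indices lie in $J(u^{j,\pm})$. If $J(u)=\{j\}$, then $t+1$ is the smallest absolute value in $u^{j,\pm}$, so $j\in J(u^{j,\pm})$. □

**Theorem 3.** *Let $p\ge2$, $B=\binom{p-1+m}{m}$ and $N=2\kappa^{pB}$. The polytope*
$$K=\Big\{x\in\mathbb R^p\ \Big|\ x_1=N\sum_{j=2}^px_j+\tfrac12,\quad -m\le x_j\le m\ \ (j=2,\dots,p)\Big\}$$
*has no integer point, and $\sigma(K)=B$. Hence the bound of Theorem 1 is attained for every even $M$.*

*Proof.* If $x_2,\dots,x_p$ are integer, then $x_1$ is not. Theorem 1 gives $\sigma(K)\le B$.

Put $k=p-1$, and identify $K$ with the cube $[-m,m]^k$ through $y=(x_2,\dots,x_p)$. For an integer point $u$ of the cube, let
$$A_u=\{y\mid y_l=u_l\text{ for }l\notin J(u)\}.$$
We prove by induction on $i\le B-1$ that
$$U(u,A_u,\eta_{pi})\subseteq P^i\qquad\text{whenever }\tau(u)\ge\max\{i,1\}. \tag{4}$$
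For $i=0$, this holds because $t(u)<m$ and $\eta_0=1/2$.

Assume (4) for some $i\le B-2$, and let $\tau(u)\ge i+1$. The points $u^{j,\pm}$, $j\in J(u)$, lie in $A_u$. They also lie in $P^i$: this is clear if $i=0$, and otherwise follows from Lemma 4 and (4). Being integral, they survive the first $k$ steps of the next sweep. Lemma 3 therefore applies at each of these steps, and gives
$$U(u,A_u,\eta_s)\subseteq K_s\qquad\text{for }s=pi+k.$$

It remains to apply $\mathcal C_1$. Let $y\in U(u,A_u,\eta_{s+1})$, and choose $j\in J(u)$. Moving $y$ by at most $1/N$ in each of the directions $\pm e_j$, we reach points at which $x_1$ is integer. Since $1/N=\eta_{pB}\le\eta_{s+1}$ and $2\eta_{s+1}\le\eta_s$, both points lie in $U(u,A_u,\eta_s)$. Hence $y\in\mathcal C_1(K_s)=P^{i+1}$, which proves (4) for $i+1$.

Taking $u=0$ and $i=B-1$ in (4) shows that $P^{B-1}\neq\emptyset$. □

### 4.3. Variables of equal range

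The variable $x_1$ in Theorem 3 has a very large range. We now avoid this by using
$$E_\delta=\Big\{x\in[-m,m]^p\ \Big|\ \sum_{j=1}^px_j=\delta\Big\},\qquad 0<\delta\le\tfrac12.$$
This is a general-integer relative of Jeroslow's example [13]. It has no integer point, and it satisfies (2). Its difficulty comes from taking $\delta$ small.

**Theorem 4.** *Let $p\ge2$ and $K=E_\delta$. Let $i\ge0$ satisfy $\delta\le\eta_{pi}$. Then $P^i\ne\emptyset$ in each of the following cases:*

$$\text{(a)}\quad i<\left\lfloor\frac12\binom{\lfloor p/2\rfloor+m}{m}\right\rfloor,\qquad\qquad\text{(b)}\quad pi<\left\lfloor\frac{m-1}{p-1}\right\rfloor^{p-1}.$$

*Proof.* For $c\in\mathbb Z^p$ with $\sum_jc_j=0$ and a nonempty set $J\subseteq\{1,\dots,p\}$, let
$$A(c,J)=\Big\{x\ \Big|\ \sum_jx_j=\delta,\quad x_l=c_l\text{ for }l\notin J\Big\}.$$
We consider only the first $T=pi$ steps. Since $\delta\le\eta_T$,
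$$c+\delta e_a\in U(c,A(c,J),\eta_s)\qquad\text{for all }a\in J\text{ and }s\le T. \tag{5}$$

*Case (a).* Let $k=\lfloor p/2\rfloor$. For $u\in\{-m,\dots,m\}^k$, let $\tilde u=(u,-u)$, followed by a zero if $p$ is odd. Put
$$\tilde A_u=A\big(\tilde u,\ J(u)\cup(k+J(u))\big).$$
Divide each sweep into two halves. The first treats $x_p,\dots,x_{k+1}$, and the second treats $x_k,\dots,x_1$. Let $s_h$ be the number of steps in the first $h$ halves. We prove by induction on $h\le2i$ that
$$U(\tilde u,\tilde A_u,\eta_{s_h})\subseteq K_{s_h}\qquad\text{whenever }\tau(u)\ge h+1. \tag{6}$$
For $h=0$, this holds because $t(u)<m$.

Assume (6) for some $h<2i$, and let $\tau(u)\ge h+2$. Let $j\in J(u)$, and let $v$ be either of the points $u^{j,\pm}$. By Lemma 4, $\tau(v)\ge h+1$ and there is an index $a\in J(u)\cap J(v)$. By (5) and (6), both
$$\tilde v+\delta e_a\qquad\text{and}\qquad\tilde v+\delta e_{k+a}$$
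lie in $K_{s_h}$. Both also lie in $\tilde A_u$.

One of these two points is integer in all variables of the next half, and so survives that entire half. As $v$ ranges over $u^{j,+}$ and $u^{j,-}$, we obtain the points $z^\pm$ that Lemma 3 requires for whichever of $x_j$ and $x_{k+j}$ is treated in this half. Variables with index outside $J(u)\cup(k+J(u))$ satisfy condition 1 of that lemma. Applying the lemma at each step of the half proves (6) for $h+1$.

The inequality in (a) gives $\tau(0)=\binom{k+m}{m}-1\ge2i+1$. So (5) and (6), with $u=0$ and $h=2i$, show that $P^i\ne\emptyset$.

*Case (b).* For integers $d\ge1$ and $t\ge0$, write $t$ as a sum of $d$ nonnegative integers that differ by at most one, and let $g_d(t)$ be their product. Put $g_0(0)=1$. For $t\ge1$, the largest part is $q=\lceil t/d\rceil$. Lowering this part by one gives the corresponding partition of $t-1$. Deleting it gives the partition of $t-q$ into $d-1$ parts. Hence
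$$g_d(t)=g_d(t-1)+g_{d-1}(t-q). \tag{7}$$
The same recursion occurs in the enumeration of lecture hall partitions [11].

For $c$ and $J$ as above and an integer $t\ge0$, let
$$Z(c,J,t)=\Big\{u\in\mathbb Z^p\ \Big|\ \sum_ju_j=0,\quad u_l=c_l\ (l\notin J),\quad\|u-c\|_\infty\le t\Big\}.$$
Call $(c,J,t)$ *intact at $s$* if $Z(c,J,t)\subseteq[-m,m]^p$ and
$$U(u,A(c,J),\eta_s)\subseteq K_s\qquad\text{for all }u\in Z(c,J,t).$$

*Claim.* Let $|J|=d+1$, with $t=0$ if $d=0$. Suppose that $(c,J,t)$ is intact at $s$. Then $c+\delta e_a\in K_{s'}$ for all $a\in J$ and all $s'\le T$ with $s\le s'<s+g_d(t)$.

We use induction on $d$, and for fixed $d$ on $t$. If $d=0$, then $s'=s$ and the claim follows from (5). If $d\ge1$ and $t=0$, then $g_d(t)=0$ and there is nothing to prove.

Let $d,t\ge1$, and put $q=\lceil t/d\rceil$ and $g=g_{d-1}(t-q)$. For $j\in J$, form $c^{j,\pm}$ from $c$ by adding $\pm t$ to coordinate $j$. Restore the coordinate sum to zero by changing each of the other $d$ coordinates in $J$ by an integer of absolute value at most $q$. Then
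$$Z(c^{j,\pm},J\setminus\{j\},t-q)\subseteq Z(c,J,t),\qquad A(c^{j,\pm},J\setminus\{j\})\subseteq A(c,J).$$
So $(c^{j,\pm},J\setminus\{j\},t-q)$ is intact at $s$. Choose $b\in J\setminus\{j\}$. By induction on $d$, the points $z^\pm=c^{j,\pm}+\delta e_b$ lie in $K_{s'}$ for all $s'\le T$ with $s\le s'<s+g$.

These points lie in $A(c,J)$, and their $j$-th coordinates are $c_j\pm t$. They therefore satisfy condition 2 of Lemma 3 for every $u\in Z(c,J,t-1)$. Variables with index outside $J$ satisfy condition 1. Applying the lemma step by step, we find that $(c,J,t-1)$ is intact at every $s'\le T$ with $s\le s'\le s+g$. By (5), this proves the claim for $s'\le s+g$. If $s+g\le T$, induction on $t$ extends it to all $s'\le T$ with
$$s'<s+g+g_d(t-1).$$
By (7), the right-hand side equals $s+g_d(t)$. This proves the claim.

The triple $(0,\{1,\dots,p\},m-1)$ is intact at $0$. The inequality in (b) gives $T<g_{p-1}(m-1)$. By the claim, $\delta e_1\in K_T=P^i$. □

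Let $r(p,M)$ be the largest value of $\sigma(K)$ over all polytopes $K$ with $F=\emptyset$ on which $0\le x_j\le M$ for all $j=1,\dots,p$.

**Corollary 2.** *For $p\ge2$, $M\ge2$ and $m=\lfloor M/2\rfloor$,*
$$17^{-\min\{p,m\}}\binom{p-1+m}{m}\le r(p,M)\le2\binom{p-1+m}{m}.$$
*In particular, $r(p,M)=\Theta(M^{p-1})$ for fixed $p$, and $r(p,M)=\Theta(p^{\lfloor M/2\rfloor})$ for fixed $M$. Moreover, $r(p,p)=2^{\Theta(p)}$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take a translate of $E_\delta$ with $\delta$ sufficiently small, and let $B=\binom{p-1+m}{m}$.

Suppose first that $m<p$, and let $B'=\binom{\lfloor p/2\rfloor+m}{m}\ge2$. Then
$$\frac{B'}{B}=\prod_{l=1}^m\frac{\lfloor p/2\rfloor+l}{p-1+l}\ge2^{-m}.$$
Theorem 4(a) gives $r(p,M)\ge\lfloor B'/2\rfloor\ge B'/3\ge6^{-m}B$.

Suppose next that $m\ge p$. Put $d=p-1$ and $L=\lfloor(m-1)/d\rfloor\ge1$. Then $m\le d(L+1)$, so
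$$B\le\big(e(d+m)/d\big)^d\le(3eL)^d.$$
Theorem 4(b) and $p\le2^d$ give $r(p,M)\ge L^d/p\ge(6e)^{-d}B$. Since $6e<17$, the lower bound follows in both cases.

Finally, for $M=p$, Theorem 4(a) gives $r(p,p)\ge\lfloor\frac12\binom{2m}{m}\rfloor$, while $B\le2^{p-1+m}$. □

**Corollary 3.** *Theorem 2 becomes false if its bound is replaced by $\operatorname{poly}(p,M)\,(\log(2/\delta))^\alpha$ for any fixed $\alpha<1$.*

*Proof.* Take $p=M=2m$, $i=\lfloor\frac12\binom{2m}{m}\rfloor-1$ and $\delta=\eta_{pi}$. By Theorem 4(a), $\sigma(E_\delta)>i$. On the other hand, $\log(2/\delta)=O(ip\log p)$, and $i$ grows exponentially in $p$. □

## 5. Conclusions

We have studied the case in which sequential convexification of general-integer variables is certain to terminate, namely when there is no feasible point. The single sweep of the binary case is replaced by a binomial number of sweeps. This number is the exact worst case when $M$ is even and the last variable to be convexified has unrestricted range. It is correct up to a factor $2^{O(\min\{p,m\})}$ when all ranges are equal. For rational data, the number of sweeps is also polynomial in $M$ and the encoding length.

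These bounds separate two uses of variable disjunctions. Deriving the optimal value from the original relaxation may take infinitely many sweeps. Refuting the same relaxation with a strict objective cutoff always takes a number of sweeps bounded in terms of $p$ and $M$.

We have not determined the exact worst case for odd $M$, or the best exponent of $M$ in Theorem 2. Also, our lower bounds apply to the cutting plane algorithm of [14], but our upper bounds do not, because that algorithm adds only one cut for each $\gamma$-optimal vertex and fractional variable. It would be interesting to know whether its number of iterations on infeasible programs can be bounded independently of the coefficients when all vertices are explored.
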